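# MINIMAX RATES FOR AUTOCOVARIANCE MATRICES OF INFINITE DIMENSIONAL VECTOR LINEAR PROCESSES WITH ONE-SIDED SPATIAL DECAY

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the operator norm rate $(n^{-1}\log p)^{\alpha/(2\alpha+2)}$ stated by Bhattacharjee and Bose can be improved over their parameter classes, when $p\ge n$ and $\log p=o(n)$. These classes bound the row and column sums of the coefficient matrices, but impose decay of order $\alpha$ on the columns only. For Gaussian autoregressions the minimax rate is $n^{-\kappa}+\sqrt{n^{-1}\log p}$, where $\kappa=\alpha/(2\alpha+2)$ if $\alpha\le1$ and $\kappa=(2\alpha-1)/(4\alpha)$ if $\alpha\ge1$. Thus the Bickel–Levina exponent, which is suboptimal for bandable covariance matrices, is optimal here exactly when $\alpha\le1$. For linear processes with a free leading coefficient and only coordinatewise exponential moments, we find the minimax rate up to constants if $\alpha\ne1/2$, and up to a logarithm if $\alpha=1/2$. Over this class, with $\alpha<1$, the stated rate is minimax when $\log p\asymp\log^2n$, and no estimator attains it when $\log p=o(\log^2n)$. A Gaussian example shows that the original bandwidth misses the stated rate for every $\alpha$.

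**Key words and phrases.** High-dimensional time series, IVAR, autocovariance matrix, banding, minimax lower bound, operator norm.

**AMS Subject Classifications.** Primary 62H12, 62M10; Secondary 62C20.

## 1 Introduction

Vector linear processes are a standard model for many series observed together. When the number $p$ of series exceeds the sample size $n$, their autocovariance matrices can be estimated only under structural assumptions. A common one is that the series are ordered and that distant series interact weakly.

For independent observations whose covariance matrix has off-diagonal tails of order $t^{-\alpha}$, [Bickel and Levina, 2008] obtained the rate $(n^{-1}\log p)^{\alpha/(2\alpha+2)}$ by banding. [Bhattacharjee and Bose, 2014], hereafter BB, stated the same rate for linear processes and for infinite dimensional vector autoregressive (IVAR) processes. All our references to BB are to the version dated August 31, 2013.

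There is good reason to expect a better exponent. For independent sub-Gaussian vectors the minimax rate is $n^{-\alpha/(2\alpha+1)}+\sqrt{n^{-1}\log p}$ [Cai et al., 2010], and banding attains it [Xiao and Bunea, 2014]. Recently [Huang et al., 2026] attained this rate adaptively under short-range temporal dependence. They assume a bandable covariance matrix and Gaussian-type concentration of quadratic forms. Autoregressions with exactly banded parameter matrices are treated in [Guo et al., 2016].

These results do not apply to the classes of BB. Their coefficient matrices are not symmetric, and only the columns are required to decay. The rows merely have bounded sums. About $k^{1-\alpha}$ rows can therefore collect weight from $k$ columns at distance $k$. For $\alpha<1$ this gives a block of operator norm $k^{-\alpha/2}$ instead of $k^{-\alpha}$. Balancing this against the noise level $\sqrt{k/n}$ gives the exponent $\alpha/(2\alpha+2)$ again, now as a lower bound.

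The closest earlier work is [Liu and Ren, 2020]. They found the exponent $(2\alpha-1)/(4\alpha)$, $\alpha>1/2$, for Gaussian precision matrices whose Cholesky factor decays along rows. Our Gaussian rate for $\alpha\ge1$ coincides with theirs and comes from the same bias $k^{1/2-\alpha}$. The main new points here are the regime $\alpha<1$ and the sharp rate under the moment condition of BB. That condition concerns single coordinates of the innovations and gives no sub-Gaussian control of their linear combinations.

Sections 2 and 3 describe the model and the classes. Section 4 states the results. Section 5 constructs the least favourable processes, and Section 6 contains the proofs.

## 2 The vector linear process

We observe $X_1,\dots,X_n\in\mathbb R^p$ from
$$X_t=\sum_{j=0}^\infty\psi_j\varepsilon_{t-j},\tag{2.1}$$
where the $\varepsilon_t$ are i.i.d. with mean zero and covariance matrix $\Sigma$. The coefficients and the law of $\varepsilon_t$ may change with $n$. As in model (2.1) of BB, $\psi_0$ need not be the identity.

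**Example 2.1.** A causal IVAR($d$) process $X_t=\sum_{i=1}^dA_iX_{t-i}+\varepsilon_t$ has the form (2.1), with $\psi_0=I$ and $\psi_j=\sum_{i\le\min(d,j)}A_i\psi_{j-i}$.

Fix a lag $h\ge0$ and put
$$\Gamma_h=EX_tX_{t-h}'=\sum_{j\ge0}\psi_{j+h}\Sigma\psi_j',\qquad \hat\Gamma_h=\frac1{n-h}\sum_{t=h+1}^nX_tX_{t-h}'.$$
Throughout, $L=\log p$, and we assume
$$p\ge n,\qquad L/n\to0.\tag{2.2}$$
All bounds are for large $n$. Constants in $\lesssim$ and $\asymp$ depend only on $h$ and the constants defining the classes.

## 3 Classes: one-sided decay

For a matrix $M$, let $\|M\|_2$, $\|M\|_F$ and $\|M\|_\infty$ denote the operator norm, the Frobenius norm and the largest absolute entry. Let
$$\|M\|_{(1,1)}=\max_j\sum_i|M_{ij}|,\qquad T(M,t)=\max_j\sum_{i:|i-j|>t}|M_{ij}|.$$
We often use $\|M\|_2^2\le\|M\|_{(1,1)}\|M'\|_{(1,1)}$. The banded matrix $B_k(M)$ keeps the entries with $|i-j|\le k$. Put $r_j=\max(\|\psi_j\|_{(1,1)},\|\psi_j'\|_{(1,1)})$.

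Fix $\alpha,C_0,\nu,\lambda_0>0$, $\lambda\ge0$ and $\beta,\eta,\epsilon\in(0,1)$. Then fix $K$, sufficiently large in terms of these constants and $h$.

**The class $\mathcal M$** consists of the processes (2.1) with the following properties.

**(a) Innovation covariance.** The eigenvalues of $\Sigma$ lie in $(\epsilon,\epsilon^{-1})$, and $T(\Sigma,t)\le C_0t^{-\alpha}$ for all $t>0$.

**(b) Time lags.** $\sum_jr_j^\beta\le K$ and $\sum_jr_j^{2(1-\beta)}j^\lambda\le K$.

**(c) Spatial lags.** For all $j\ge0$ and $t>0$,
$$T\Big(\psi_j,t\sum_{u=0}^j\eta^u\Big)\le C_0t^{-\alpha}r_j(j\vee1)^\nu\sum_{u=0}^j\eta^{-u\alpha},\qquad\text{and}\qquad \sum_{j\ge h}\frac{r_jr_{j-h}(j\vee1)^\nu}{\eta^{\alpha j}}\le K.$$

**(d) Moments.** $\max_iE\exp(\lambda_0|\varepsilon_{t,i}|)\le K$.

These are the hypotheses of Theorem 4.1 of BB with uniform constants. We use weak inequalities, and $j\vee1$ in place of $j$, so that (c) can hold at $j=0$ and when $\psi_j=0$.

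**The class $\mathcal V$** consists of the stationary Gaussian IVAR($d$) processes, $d$ fixed, that satisfy (a), $T(A_i,t)\le C_0t^{-\alpha}$ for all $i$ and $t>0$, and
$$\sum_{i=1}^d\|A_i\|_{(1,1)}(1+\epsilon)^i<1,\qquad\sum_{i=1}^d\|A_i'\|_{(1,1)}(1+\epsilon)^i<1.\tag{3.1}$$
Condition (3.1) is equivalent to the root condition in the class $\mathcal P$ of BB.

## 4 Main results

Define
$$s=\max\Big(\frac\alpha2,\alpha-\frac12\Big),\qquad\kappa=\frac s{2s+1},\qquad\omega=\frac{\alpha}{\max(2,2\alpha+1)}.$$
Then $\kappa<\omega<1/2$ and $\omega\le s<\alpha$. Also let
$$\delta_n=\frac Ln\log^2\frac nL,\qquad \rho_n=\begin{cases}(n^{-1}\log^2n)^{\alpha/(2\alpha+2)},&\alpha<1,\\ n^{-(2\alpha-1)/(4\alpha)},&\alpha\ge1.\end{cases}$$
The bandwidth of BB is $k_n=(n/L)^{1/(2\alpha+2)}$. Since (a) bounds $\|\Sigma\|_{(1,1)}$, their stated rate is $k_n^{-\alpha}$. Infima below are over all estimators.

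**Theorem 4.1.** *Assume (2.2). If $\alpha\ne1/2$, then*
$$\inf_{\hat\Gamma}\sup_{\mathcal M}E\|\hat\Gamma-\Gamma_h\|_2\asymp\rho_n+\delta_n^\omega.$$
*If $\alpha=1/2$, the lower bound is unchanged, and the upper bound holds with $\delta_n^\omega\log(1/\delta_n)$ in place of $\delta_n^\omega$. For all $\alpha$, every estimator has error $\gtrsim\rho_n+\delta_n^\omega$ with probability at least $1/2$ under some member of $\mathcal M$.*

**Remark 4.1.** We always have $\delta_n^\omega\log(1/\delta_n)=o(k_n^{-\alpha})$. For $\alpha<1$ we also have $\rho_n/k_n^{-\alpha}=(\log^2n/L)^\kappa$. So for every $\alpha<1$ there are three cases.

- If $L=o(\log^2n)$, for instance if $p$ is polynomial in $n$, no estimator has error $O_p(k_n^{-\alpha})$ uniformly over $\mathcal M$.
- If $L\asymp\log^2n$, then $k_n^{-\alpha}$ is the minimax rate.
- If $L/\log^2n\to\infty$, the minimax risk is $o(k_n^{-\alpha})$.

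For $\alpha\ge1$ the minimax risk is always $o(k_n^{-\alpha})$. At $\alpha=1/2$ the two bounds in the theorem agree whenever $L\le n^\gamma$ for a fixed $\gamma<1/3$.

The next theorem shows that the exponent $\kappa$ is already forced by Gaussian autoregressions.

**Theorem 4.2.** *Assume (2.2), and write $\mathbf A=(A_1,\dots,A_d)$. For every $\alpha>0$,*
$$\inf_{\hat\Gamma}\sup_{\mathcal V}E\|\hat\Gamma-\Gamma_h\|_2\asymp\inf_{\hat{\mathbf A}}\sup_{\mathcal V}E\|\hat{\mathbf A}-\mathbf A\|_2\asymp n^{-\kappa}+\sqrt{L/n}.$$
*The rate for $\Gamma_h$ is attained by $B_k(\hat\Gamma_h)$ with $k=\lceil n^{1/(2s+1)}\rceil$. The assertions about $\Gamma_h$ also hold over the members of $\mathcal M$ with Gaussian innovations.*

For $\alpha\le1$ this bandwidth is of order $k_n^2\log p$. The bandwidth $k_n$ itself is too small.

**Theorem 4.3.** *Assume (2.2). For every $\alpha>0$,*
$$\sup_{\mathcal V}E\|B_{k_n}(\hat\Gamma_h)-\Gamma_h\|_2\asymp k_n^{-s}.$$
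*Moreover, there is one infinite matrix whose leading $p\times p$ corners, with $N(0,I)$ innovations, define IVAR(1) processes in $\mathcal V\cap\mathcal M$ for which $\|B_{k_n}(\hat\Gamma_h)-\Gamma_h\|_2\gtrsim k_n^{-s}$ for every sample.*

**Remark 4.2.** Since $s<\alpha$, the rates in Theorems 4.1 and 4.2 of BB do not hold as stated. The proof of their Lemma 6.4 bounds the tails of $\psi_j\Sigma\psi_{j-h}$, whereas $\Gamma_h$ contains $\psi_j\Sigma\psi_{j-h}'$. Their Theorem 4.3 assumes decay of both $A$ and $A'$, and our example does not contradict it.

**Remark 4.3.** The non-Gaussian examples behind Theorem 4.1 use $\psi_0\ne I$. If $\psi_0=I$ is imposed, the upper bound of Theorem 4.1 and the lower bound of Theorem 4.2 remain valid, but we do not close the gap between them. The estimator in Theorem 4.1 uses the class constants, and we do not claim that it is computable in polynomial time.

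## 5 Examples

Call a matrix $R$ *admissible* if it vanishes outside $S\times J$ for two disjoint index sets $S,J$, and
$$\max\Big\{\|R\|_{(1,1)},\ \|R'\|_{(1,1)},\ \sup_{t>0}t^\alpha T(R,t)\Big\}\le c_0.$$
Here $c_0$ is a small constant depending on $\alpha,\eta,C_0$. Note that $R^2=0$.

A *cell* is an interval of $3k$ coordinates. In a cell, $S$ consists of the first $m\le k$ coordinates and $J$ of the last $k$. Vectors are extended by zeros where needed. Below, $c>0$ is a sufficiently small constant. A matrix on $S\times J$ with absolute column sums at most $2ck^{-\alpha}$ and absolute row sums at most $c$ is admissible. Similarly, (a) holds if $\Sigma-I$ is supported in one cell and $\|\Sigma-I\|_{(1,1)}\le2ck^{-\alpha}$.

In particular, for $m=\lceil k^{1-\alpha}\rceil$ and $\sigma\in\{\pm1\}^J$, the matrix
$$R_\sigma=c\,m^{-1}k^{-\alpha}\,1_S\sigma'\tag{5.1}$$
is admissible, and $\|R_\sigma\|_2=\|R_\sigma\|_F=ck^{1/2-\alpha}m^{-1/2}\asymp ck^{-s}$.

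**Example 5.1. Gaussian autoregressions.** Let $R$ be admissible, $a=\eta^\alpha/4$, $A_1=aI+R$, $A_i=0$ for $i>1$, and $\varepsilon_t\sim N(0,I)$. For small $c_0\le a$ this process lies in $\mathcal V$. Its coefficients are $\psi_j=a^jI+ja^{j-1}R$. Hence $a^j\le r_j\le(j+1)a^j$ and, for small $c_0$,
$$T(\psi_j,t)\le(c_0/a)jr_jt^{-\alpha}\le C_0\eta^{-\alpha j}r_jt^{-\alpha}.$$
So it also lies in $\mathcal M$. Expanding $\sum_j\psi_{j+h}\psi_j'$ gives
$$(\Gamma_h)_{S\times J}=a_hR_{S\times J},\qquad a_h=\sum_{j\ge0}(j+h)a^{2j+h-1}>0.\tag{5.2}$$

Let $P_R$ be the law of the sample. The coordinates outside $S$ are independent scalar autoregressions whose law does not involve $R$. Condition on their entire paths. Then $X_{1,S}$ and $X_{t,S}-aX_{t-1,S}$, $2\le t\le n$, are independent Gaussian vectors. Their covariances are $(1-a^2)^{-1}I$ and $I$, and their means are $(R\sum_{j\ge0}a^jX_{-j})_S$ and $(RX_{t-1})_S$. By the chain rule and data processing, for $R,\tilde R$ on the same $S\times J$,
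$$\mathrm{KL}(P_R,P_{\tilde R})\le\frac{(1-a)^{-2}+n-1}{2(1-a^2)}\|R-\tilde R\|_F^2\le n\|R-\tilde R\|_F^2.\tag{5.3}$$

The next two examples share one device. Let $Z_t$ be i.i.d. copies of a centred vector $Z$. Put $X_t=Z_t$ if $h=0$, and $X_t=Z_t+Z_{t-h}$ otherwise. Then $\Gamma_h=\operatorname{Var}(Z)$, and the sample is a function of $n+h$ copies of $Z$. For any admissible $R$, this process has the form (2.1) with
$$\varepsilon_t=(I-R)Z_t,\qquad\psi_0=\psi_h=I+R,$$
and all other coefficients zero. Conditions (b) and (c) hold. By convexity, $Ee^{\lambda_0|\varepsilon_{t,i}|}\le\max_lEe^{2\lambda_0|Z_l|}$. It remains in each case to bound this maximum and to check (a).

**Example 5.2. Rare bursts with unknown signs.** Let $\alpha<1$ and let $k$ be large. In one cell take
$$m=\lceil k^{1-\alpha}\rceil,\qquad\mu=ck^{-\alpha},\qquad b=\frac{\log m}{2\lambda_0},\qquad\pi=\frac1{mb^2}.$$
Put $u=1_S/\sqrt m$ and $w=\mu\sigma/\sqrt m$, so that $uw'=R_\sigma$. Define
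$$Z=b\chi\xi(1_S+\zeta)+(1-\chi)\gamma g+G,\qquad\gamma^2=\frac{1-(1-\mu^2)/m}{1-\pi}.$$
The ingredients are independent. The variable $\chi$ is Bernoulli($\pi$), and $\xi$ is a fair sign. The vector $\zeta\in\{\pm1\}^J$ has independent coordinates and mean $\mu\sigma$. The vector $g$ is standard normal on $J$, and $G\sim N(0,I_{J^c}-uu')$ is supported off $J$. Direct calculation gives
$$\operatorname{Var}(Z)=I+uw'+wu'+ww'.$$
With $R=uw'/(1+\|w\|_2^2)$, we get
$$\Sigma=I+ww'-\frac{\|w\|_2^2}{1+\|w\|_2^2}uu',\qquad\|\Sigma-I\|_{(1,1)}\le\|w\|_2^2\le c^2k^{-\alpha}.$$
Since $\pi e^{2\lambda_0b}=b^{-2}\le1$ and $\gamma\le2$, the exponential moments are bounded. So the process lies in $\mathcal M$.

The sign vector $\sigma$ enters only through $\chi\zeta$. Signs with means $\mu$ and $-\mu$ have divergence at most $4\mu^2$. Hence any two of these sample laws satisfy
$$\mathrm{KL}\le4(n+h)\pi k\mu^2\lesssim\frac{c^2nk^{-\alpha}}{\log^2k}.\tag{5.4}$$

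**Example 5.3. Rare bursts in an unknown cell.** Let $k$ be large, $1\le m\le k$, $0<\mu\le c$ and $\mu m/k\le2ck^{-\alpha}$. Put $b=(\log k)/(2\lambda_0)$ and $\pi=1/(kb^2)$. Take $N=\lfloor p/(3k)\rfloor$ disjoint cells. Independently in each cell, let
$$Z=b\chi\xi(\zeta1_S+1_J)+G,\qquad G\sim N\big(0,\,I-k^{-1}1_S1_S'-k^{-1}1_J1_J'\big).$$
Here $\chi$ is Bernoulli($\pi$), $\xi$ is a fair sign, $\zeta$ is a single sign, and all ingredients are independent. Leftover coordinates are independent standard normals.

Under hypothesis $0$, every $\zeta$ is fair and $\operatorname{Var}(Z)=I$; we take $R=0$. Under hypothesis $j\ge1$, the sign $\zeta$ of cell $j$ has mean $\mu$. With $R=(\mu/k)1_S1_J'$ in that cell,
$$\operatorname{Var}(Z)=I+R+R',\qquad\Sigma=I-RR',\qquad\|RR'\|_{(1,1)}=\mu^2m/k.$$
Again $\pi e^{2\lambda_0b}\le1$, so all these processes lie in $\mathcal M$. Their sample laws and autocovariances satisfy
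$$\mathrm{KL}(P_j,P_0)\le(n+h)\pi\mu^2\lesssim\frac{n\mu^2}{k\log^2k},\qquad\|\Gamma_h^{(i)}-\Gamma_h^{(j)}\|_2\ge\mu\sqrt{m/k}\quad(i\ne j).\tag{5.5}$$

## 6 Proofs

We first identify the decay that $\Gamma_h$ does inherit. Let $\mathcal D(K_1)$ be the set of $p\times p$ matrices $M$ with $\|M\|_\infty\le K_1$ such that, for each integer $k\ge1$, some entrywise nonnegative matrix $F$ satisfies
$$\|F\|_{(1,1)}\le K_1k^{-\alpha},\qquad\|F'\|_{(1,1)}\le K_1,\qquad|M_{il}|\le F_{il}+F_{li}\quad\text{if }|i-l|>k.\tag{6.1}$$
This set is compact. The difference of two of its members lies in $\mathcal D(2K_1)$.

**Lemma 6.1.** *There is a constant $K_1$ such that $\sum_jr_j\le K_1$ and $\Gamma_h\in\mathcal D(K_1)$ throughout $\mathcal M\cup\mathcal V$.*

*Proof.* By (a), $\|\Sigma\|_{(1,1)}\le\epsilon^{-1}+T(\Sigma,1/2)\lesssim1$. Put $\tau_j=\sup_tt^\alpha T(\psi_j,t)$. We claim that
$$\sum_jr_j\lesssim1,\qquad\sum_j(\tau_{j+h}r_j+r_{j+h}\tau_j)\lesssim1.\tag{6.2}$$
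In $\mathcal M$, the first part of (c) gives $\tau_j\lesssim r_j(j\vee1)^\nu\eta^{-\alpha j}$. So (6.2) follows from (b) and the second part of (c).

In $\mathcal V$, $\psi_j$ is the sum of the products $A_{i_1}\cdots A_{i_l}$ with $i_1+\dots+i_l=j$. Let $\theta_j$ be the corresponding sum of products of $(1,1)$-norms, with $\theta_0=1$. Induction using (3.1) gives $\theta_j\le(1+\epsilon)^{-j}$. The same holds for transposes, so $r_j\le(1+\epsilon)^{-j}$. A chain of at most $j$ steps that covers a distance greater than $t$ has a step longer than $t/j$. Therefore
$$\tau_j\le C_0j^\alpha\sum_{i\le d}\ \sum_{a+b=j-i}\theta_a\theta_b\le C_0d\,j^{1+\alpha}(1+\epsilon)^{d-j},$$
and (6.2) follows.

Write $|M|$ for the matrix of absolute entries, and $M^\circ=|M|-B_{k/3}(|M|)$. Then $\|M^\circ\|_{(1,1)}=T(M,k/3)$. Set
$$F=\sum_j\Big(\psi_{j+h}^\circ|\Sigma||\psi_j|'+|\psi_{j+h}|\Sigma^\circ|\psi_j|'+\psi_j^\circ|\Sigma||\psi_{j+h}|'\Big).$$
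Submultiplicativity and (6.2) give the two norm bounds in (6.1). They also give $\|\Gamma_h\|_\infty\lesssim1$.

If $|i-l|>k$, then in each term $(\psi_{j+h})_{ia}\Sigma_{ab}(\psi_j)_{lb}$ of $(\Gamma_h)_{il}$, one of $|i-a|$, $|a-b|$, $|l-b|$ exceeds $k/3$. The first two cases are counted in $F_{il}$ and the third in $F_{li}$. □

**Lemma 6.2.** *Let $M\in\mathcal D(2K_1)$. If $\tilde M$ keeps some entries of $M$ with $|i-l|>k$ and is zero elsewhere, then $\|\tilde M\|_2\lesssim k^{-s}$.*

*Proof.* By (6.1), $\|\tilde M\|_2\le2\|F\|_2\lesssim k^{-\alpha/2}$. This settles $\alpha\le1$. For $\alpha>1$, restrict $F$ to $k<|i-l|\le2k$. Its column sums are $\lesssim k^{-\alpha}$, so its row sums are $\lesssim k^{1-\alpha}$. Thus the part of $\tilde M$ in this band has norm $\lesssim k^{1/2-\alpha}$. Sum this bound over the bands starting at $k,2k,4k,\dots$. □

Next we show that a matrix in $\mathcal D(2K_1)$ is controlled by bilinear forms in which one vector is sparse. Split $\{1,\dots,p\}$ into consecutive intervals $I_{k,1},I_{k,2},\dots$ of length $k$, the last possibly shorter. For $1\le m\le k$, define the seminorm
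$$[M]_{k,m}=\max_{|a-b|\le3}\ \sup_{u,v}|u'Mv|.$$
The supremum is over $u,v$ of Euclidean norm at most one, supported on $I_{k,a}$ and $I_{k,b}$ respectively, at least one of which has at most $m$ nonzero coordinates. The dyadic blocks used below are in the spirit of [Cai and Yuan, 2012].

**Lemma 6.3.** *Let $k_*$ be a power of two. Choose integers $1\le m_k\le k$ for $k=1,2,4,\dots,k_*$. For $M\in\mathcal D(2K_1)$, with the sum over these $k$,*
$$\|M\|_2\lesssim k_*^{-s}+\sum_k\Big([M]_{k,m_k}+1\{m_k<k\}\,k^{1/2-\alpha}m_k^{-1/2}\Big).$$

*Proof.* Let $\Pi_kM$ keep the blocks $I_{k,a}\times I_{k,b}$ with $|a-b|\le1$. Then
$$M=\Pi_1M+\sum_{k<k_*}(\Pi_{2k}M-\Pi_kM)+(M-\Pi_{k_*}M).$$
The first term has norm at most $3[M]_{1,1}$. Lemma 6.2 bounds the last. Each difference in the sum consists of whole blocks with $2\le|a-b|\le3$, so its norm is at most four times the largest block norm.

Take unit vectors $u,v$ for such a block, and write $m=m_k$. If $m=k$, then $|u'Mv|\le[M]_{k,m}$. Otherwise let $u_1$ keep the $m$ largest coordinates of $u$ in absolute value, and put $u_2=u-u_1$. Split $v$ in the same way. Then $\|u_2\|_\infty,\|v_2\|_\infty\le m^{-1/2}$, and
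$$u'Mv=u_1'Mv+u_2'Mv_1+u_2'Mv_2.$$
The first two terms are each bounded by $[M]_{k,m}$. All entries of the block have $|i-l|>k$, so (6.1) gives
$$|u_2'Mv_2|\le|u_2|'F|v_2|+|v_2|'F|u_2|\le2m^{-1/2}\|F\|_{(1,1)}\sqrt k\lesssim k^{1/2-\alpha}m^{-1/2}.\qquad\square$$

The following known results will be used. In them $C$ is an absolute constant.

**Lemma 6.4.**

(i) [Tsybakov, 2009, Theorem 2.5 and Lemma 2.9] *Suppose the parameters of $P_0,\dots,P_N$ are pairwise at distance at least $2\Delta$, and $\mathrm{KL}(P_j,P_0)\le(\log N)/16$ for all $j$. If $N$ is large, every estimator has error at least $\Delta$ with probability at least $1/2$ under some $P_j$. For $k\ge8$, the cube $\{\pm1\}^k$ contains at least $2^{k/8}+1$ points at pairwise Euclidean distance at least $\sqrt{k/2}$.*

(ii) [Tropp, 2015, Theorem 6.1.1] *For independent symmetric $k\times k$ random matrices with $\|H_t\|_2\le b$,*
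$$E\Big\|\sum_t(H_t-EH_t)\Big\|_2\le C\Big(\Big\|\sum_tEH_t^2\Big\|_2^{1/2}\sqrt{\log2k}+b\log2k\Big).$$

(iii) [Krahmer et al., 2014, Theorem 1.4 and (2.1)] *Let $\mathcal A=-\mathcal A$ be a bounded set of matrices, with operator norm covering numbers $N(\mathcal A,y)$. For a vector $e$ of independent fair signs,*
$$E\sup_{M\in\mathcal A}\|Me\|_2\le C\Big(\sup_{M\in\mathcal A}\|M\|_F+\int_0^\infty\sqrt{\log N(\mathcal A,y)}\,dy\Big).$$

(iv) [Bousquet, 2002] *Let $W=\sup_f|\sum_t(f(Y_t)-Ef(Y_t))|$, for at most $n$ i.i.d. variables and a countable class with $|f|\le b$ and $Ef^2\le v$. Then $W\le2EW+C(\sqrt{nvx}+bx)$ with probability at least $1-e^{-x}$.*

Applying (ii) to every block would multiply the block size $k$ by $\log p$. In the next lemma the deviation parameter under the square root multiplies only the sparsity $m$.

**Lemma 6.5.** *Let $1\le m\le k$, $\Lambda\ge1$ and $k\Lambda^6\log2k\le n$. Consider at most $n$ i.i.d. pairs $(U_t,V_t)$ in $\mathbb R^k\times\mathbb R^k$ with $EU_tU_t'\preceq I$ and $EV_tV_t'\preceq I$. Suppose each coordinate is bounded by $\Lambda$ in absolute value and has $\mathbb L^q$ norm at most $q$ for all $q\ge1$. Let $\mathcal S$ be the set of vectors in the Euclidean unit ball with at most $m$ nonzero coordinates, and put*
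$$W=\sup_{u\in\mathcal S,\ \|v\|_2\le1}\Big|u'\sum_t(U_tV_t'-EU_tV_t')v\Big|.$$
*For each $x>0$, with probability at least $1-e^{-x}$,*
$$W\lesssim\log(em)\sqrt{nk}+\Lambda\sqrt{nm(x+\log^4n)}+\Lambda^2\sqrt{mk}\,x.$$

*Proof.* We have $|u'U_t|\le\Lambda\sqrt m$ and $|v'V_t|\le\Lambda\sqrt k$. So their product is bounded by $\Lambda^2\sqrt{mk}$ and has second moment at most $\Lambda^2m$. By Lemma 6.4(iv), it suffices to prove
$$EW\lesssim\log(em)\sqrt{nk}+\Lambda\sqrt{nm}\log^2n.\tag{6.3}$$
Let $M_u$ have columns $(u'U_t)V_t$. Symmetrization gives $EW\le2E\sup_{u\in\mathcal S}\|M_ue\|_2$. We apply Lemma 6.4(iii) conditionally on the data and bound its two terms.

*The Frobenius term.* With $H_t=\|V_t\|_2^2U_tU_t'$, we have $\|M_u\|_F^2=u'\sum_tH_tu$. Also $\|H_t\|_2\le k^2\Lambda^4$ and $EH_t^2\preceq k^3\Lambda^6I$. Lemma 6.4(ii) and the condition on $k$ give
$$E\Big\|\sum_t(H_t-EH_t)\Big\|_2\lesssim nk.$$
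For $u\in\mathcal S$, the variable $Y=u'U_t$ has $EY^2\le1$ and $\|Y\|_{\mathbb L^4}\le4\sqrt m$. Take $q=4\log(em)$. Markov's inequality gives $P(|V_{t,i}|>eq)\le e^{-q}$. By Hölder's inequality,
$$EY^2V_{t,i}^2\le e^2q^2+\|Y\|_{\mathbb L^4}^2\|V_{t,i}\|_{\mathbb L^8}^2\,e^{-q/4}\lesssim\log^2(em).$$
Summing over $i$ yields $u'EH_tu\lesssim k\log^2(em)$. Hence $E\sup_u\|M_u\|_F\lesssim\log(em)\sqrt{nk}$.

*The entropy term.* Let $\mathbf V$ have columns $V_t$, and put $\|u\|_U=\max_t|u'U_t|$. Then
$$\|M_u-M_{\tilde u}\|_2\le\|\mathbf V\|_2\|u-\tilde u\|_U.$$
Lemma 6.4(ii), applied to $V_tV_t'$, gives $E\|\mathbf V\|_2^2\lesssim n$.

The set $\mathcal S/\sqrt m$ lies in the unit $\ell_1$ ball. We cover that ball by Maurey's argument, as in [Rudelson and Vershynin, 2008]. Each of its points is the mean of a random vector whose values are $0$ and signed coordinate vectors. By Hoeffding's inequality, the average of $j$ independent copies has expected $\|\cdot\|_U$ distance $\lesssim\Lambda\sqrt{(\log n)/j}$ from that point. There are at most $(2k+1)^j$ such averages. So the logarithm of the covering number at radius $\Lambda y$, $0<y\le1$, is $\lesssim y^{-2}\log^2n$. By a volume comparison, it is also at most $k\log(3/y)$. The entropy integral is therefore at most a constant times
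$$\|\mathbf V\|_2\Lambda\sqrt m\Big(\int_0^{1/k}\sqrt{k\log(3/y)}\,dy+\int_{1/k}^1\frac{\log n}y\,dy\Big)\lesssim\|\mathbf V\|_2\Lambda\sqrt m\log^2n.$$
Taking expectations proves (6.3). □

From now on put
$$\Lambda=2\lambda_0^{-1}\log(n/L),\qquad\bar\delta=\delta_n+n^{-1}\log^6n.$$
Clip each coordinate of each observation to $[-K_1\Lambda,K_1\Lambda]$. Let $\tilde\Gamma$ be the matrix $\hat\Gamma_h$ computed from the clipped data.

**Lemma 6.6.** *Uniformly over $\mathcal M$ and $1\le m\le k\le\min(n^{1/(2s+1)},1/\bar\delta)$,*
$$E[\tilde\Gamma-\Gamma_h]_{k,m}\lesssim\log(em)\sqrt{k/n}+\sqrt{m\bar\delta}.$$

*Proof.* We first pass to bounded innovations. Let $\bar\varepsilon_t$ be $\varepsilon_t$ clipped coordinatewise to $[-\Lambda,\Lambda]$. Put $\bar X_t=\sum_j\psi_j\bar\varepsilon_{t-j}$, and let $\bar\Gamma$ be $\hat\Gamma_h$ computed from $\bar X_t$.

For $\Delta_{t,l}=|\varepsilon_{t,l}-\bar\varepsilon_{t,l}|$, condition (d) gives $Ee^{\lambda_0\Delta_{t,l}}\le1+K(L/n)^2$. Hence $\|\Delta_{t,l}\|_{\mathbb L^2}\lesssim L/n$. By Jensen's inequality and independence in time,
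$$E\max_l\sum_{t=1}^n\Delta_{t,l}\le\lambda_0^{-1}(L+KL^2/n)\lesssim L.$$
The absolute row sums of $\psi_j$ are at most $r_j$, and $\sum_j r_j\le K_1$. It follows that
$$\|X_{t,i}-\bar X_{t,i}\|_{\mathbb L^2}\lesssim L/n,\qquad E\max_i\sum_{t=1}^n|X_{t,i}-\bar X_{t,i}|\lesssim L.$$
Since $|\bar X_{t,i}|\le K_1\Lambda$, clipping $X_{t,i}$ does not increase its distance from $\bar X_{t,i}$. Consequently
$$E\|\tilde\Gamma-\bar\Gamma\|_\infty+\|E\bar\Gamma-\Gamma_h\|_\infty\lesssim\Lambda L/n\lesssim\bar\delta.$$
We have $[M]_{k,m}\le\sqrt{mk}\|M\|_\infty$ and $k\bar\delta\le1$. So these two errors contribute $\lesssim\sqrt{m\bar\delta}$.

It remains to treat $\bar\Gamma-E\bar\Gamma$. This is the sum over $i,j\ge0$ of the centred versions of
$$Q_{ij}=\frac1{n-h}\sum_{t=h+1}^n(\psi_i\bar\varepsilon_{t-i})(\psi_j\bar\varepsilon_{t-h-j})'.$$
Fix $i,j$ with $r_ir_j>0$, and let $g=|h+j-i|$. If $g=0$, the pairs of vectors in this sum are i.i.d. Otherwise, split the times by the parity of $\lfloor t/g\rfloor$. Two different times share an innovation only if they differ by $g$. So the pairs are i.i.d. within each group.

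The coordinates of $\psi_i\bar\varepsilon_t$ are bounded by $r_i\Lambda$ and have $\mathbb L^q$ norms $\lesssim r_iq$. For a unit vector $u$ supported on $k$ coordinates,
$$\|u'\psi_i\bar\varepsilon_t\|_{\mathbb L^2}\le r_i\epsilon^{-1/2}+r_i\sqrt k\max_l\|\Delta_{t,l}\|_{\mathbb L^2}\lesssim r_i.$$
Also $k\Lambda^6\log2k\le n$ for large $n$. So Lemma 6.5 applies to each block, after dividing the two vectors by constant multiples of $r_i$ and $r_j$. It applies with either vector as the sparse side.

Take a union bound over the at most $7p$ blocks, the two sides and the two groups, and integrate the tail. This gives
$$E[Q_{ij}-EQ_{ij}]_{k,m}\lesssim r_ir_j\Big(\log(em)\sqrt{\frac kn}+\Lambda\sqrt{\frac{m(L+\log^4n)}n}+\frac{\Lambda^2\sqrt{mk}\,L}n\Big).$$
The last two terms in the bracket are $\lesssim\sqrt{m\bar\delta}$. Sum over $i$ and $j$. □

**Lemma 6.7.** *Let the target be $\Gamma_h$ or $A_1$. Every estimator has operator norm error $\gtrsim n^{-\kappa}+\sqrt{L/n}$ with probability at least $1/2$ under some process of Example 5.1.*

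*Proof.* By (5.2), for either target it is enough to separate the matrices $R$.

Take $k=\lceil n^{1/(2s+1)}\rceil$. Use the matrices (5.1), with $\sigma$ in the packing of Lemma 6.4(i). Their pairwise distances are $\gtrsim ck^{-s}\asymp cn^{-\kappa}$. By (5.3), the divergences are $\lesssim c^2nk^{-2s}\le c^2k$. For small $c$, Lemma 6.4(i) gives the term $n^{-\kappa}$.

Next take $R_0=0$ and, for $1\le j\le p/2$, let $R_j$ have the single nonzero entry $c\sqrt{L/n}$ in position $(2j-1,2j)$. Here $S$ and $J$ are the odd and even indices. The distances are at least $c\sqrt{L/n}$, and the divergences from $P_{R_0}$ are at most $c^2L$. Lemma 6.4(i) gives the term $\sqrt{L/n}$. Use whichever family gives the larger bound. □

### 6.1 Proof of Theorem 4.1

*Lower bound.* It suffices to obtain the two terms separately. For $\alpha\ge1$, the term $\rho_n=n^{-\kappa}$ comes from Lemma 6.7.

For $\alpha<1$, use Example 5.2 with $k=\lceil(n/\log^2n)^{1/(1+\alpha)}\rceil$ and $\sigma$ in the packing of Lemma 6.4(i). The $S\times J$ block of $\Gamma_h$ is that of $R_\sigma$. So the pairwise distances are $\gtrsim ck^{-\alpha/2}\asymp c\rho_n$. By (5.4), the divergences are $\lesssim c^2k$. Lemma 6.4(i) gives the term $\rho_n$.

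If $p<n^2$, then $\delta_n^\omega\lesssim\rho_n$ because $\omega>\kappa$, and we are done. If $p\ge n^2$, use Example 5.3 with
$$\begin{aligned}&k=m=\lceil\delta_n^{-1/(2\alpha+1)}\rceil,\quad\mu=ck^{-\alpha},&&\text{if }\alpha\ge1/2,\\&k=\lceil1/\delta_n\rceil,\quad m=\lceil k^{1-\alpha}\rceil,\quad\mu=c,&&\text{if }\alpha<1/2.\end{aligned}$$
Both choices meet the conditions of that example. They also satisfy $k\le n$, $\log k\asymp\log(n/L)$ and $\mu^2\le c^2k\delta_n$. By (5.5), the divergences are $\lesssim c^2L$, while $\log N\ge L/3$. The distances are at least $\mu\sqrt{m/k}\asymp c\delta_n^\omega$. Lemma 6.4(i) gives the term $\delta_n^\omega$.

*Upper bound.* Define $k_0$ by $k_0^{-s}=\rho_n$. Thus $k_0=(n/\log^2n)^{1/(1+\alpha)}$ if $\alpha<1$, and $k_0=n^{1/(2\alpha)}$ otherwise. Let $k_*$ be the largest power of two not exceeding $\min(k_0,1/\bar\delta)$. For $k=1,2,4,\dots,k_*$, put
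$$x_k=k^{1/2-\alpha}\bar\delta^{-1/2},\qquad y_k=\begin{cases}\infty,&\alpha<1,\\(k_0/k)^{2\alpha},&\alpha\ge1,\end{cases}\qquad m_k=\lceil\min(k,x_k,y_k)\rceil.$$
Our estimator is a measurable choice of
$$\Gamma^*\in\arg\min_{M\in\mathcal D(K_1)}\sum_k[M-\tilde\Gamma]_{k,m_k}.$$
By Lemma 6.1, $\Gamma^*-\Gamma_h\in\mathcal D(2K_1)$ and
$$\sum_k[\Gamma^*-\Gamma_h]_{k,m_k}\le2\sum_k[\tilde\Gamma-\Gamma_h]_{k,m_k}.$$

Let
$$z_k=\sqrt{\bar\delta\min(k,x_k)}=\min\big\{(k\bar\delta)^{1/2},(k^{1-2\alpha}\bar\delta)^{1/4}\big\}.$$
Then $\sqrt{m_k\bar\delta}\le z_k+\bar\delta^{1/2}$. If $m_k<k$, the minimum defining $m_k$ is attained at $x_k<k$ or at $y_k$. In either case $k^{1/2-\alpha}m_k^{-1/2}\le z_k+\sqrt{k/n}$. Lemmas 6.3 and 6.6 now give
$$E\|\Gamma^*-\Gamma_h\|_2\lesssim k_*^{-s}+\bar\delta^{1/2}\log(1/\bar\delta)+\sum_k\log(em_k)\sqrt{k/n}+\sum_kz_k.$$
The first two terms are $\lesssim\rho_n+\bar\delta^\omega$, since $s\ge\omega$ and $\omega<1/2$.

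If $\alpha<1$, the first sum is $\lesssim(\log n)\sqrt{k_0/n}=\rho_n$. If $\alpha\ge1$, then $\log(em_k)\lesssim1+\log(k_0/k)$, so that sum is $\lesssim\sqrt{k_0/n}=\rho_n$.

For the second sum there are three cases.

- If $\alpha>1/2$, then $z_k$ grows geometrically up to $k=\bar\delta^{-1/(2\alpha+1)}$ and decays geometrically afterwards. The sum is $\lesssim\bar\delta^{\alpha/(2\alpha+1)}$.
- If $\alpha<1/2$, then $(k^{1-2\alpha}\bar\delta)^{1/4}$ grows geometrically and $k\le1/\bar\delta$. The sum is $\lesssim\bar\delta^{\alpha/2}$.
- If $\alpha=1/2$, the sum is $\lesssim\bar\delta^{1/4}\log(1/\bar\delta)$.

Finally, $(n^{-1}\log^6n)^\omega\log n=o(\rho_n)$ because $\omega>\kappa$. So $\bar\delta$ may be replaced by $\delta_n$ in the resulting bound. □

### 6.2 Proof of Theorem 4.2

The lower bounds follow from Lemma 6.7. For the upper bound, we control the stochastic error of banding by a net argument, as in [Xiao and Bunea, 2014].

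By Lemma 6.1 and Minkowski's inequality, the covariance matrix of the Gaussian vector $(X_1',\dots,X_n')'$ has norm at most $K_1^2/\epsilon$. For unit vectors $u,v$,
$$u'B_k(\hat\Gamma_h)v=\frac1{n-h}\sum_{t=h+1}^nX_t'B_k(uv')X_{t-h},\qquad\|B_k(uv')\|_F\le1.$$
The matrix of this quadratic form has operator norm at most $(n-h)^{-1}$ and Frobenius norm at most $(n-h)^{-1/2}$. The Hanson–Wright inequality [Rudelson and Vershynin, 2013] gives, for a constant $c_1>0$,
$$P\big(|u'B_k(\hat\Gamma_h-\Gamma_h)v|>x\big)\le2\exp\{-c_1n\min(x,x^2)\}.$$
The matrix $B_k(\hat\Gamma_h-\Gamma_h)$ is block tridiagonal for the intervals $I_{k,a}$, so its norm is at most three times the largest block norm. Each block norm is at most twice the maximum of the bilinear form over two $1/4$-nets, each of size at most $9^k$. A union bound over at most $3p\cdot9^{2k}$ pairs, together with Lemma 6.2, gives
$$E\|B_k(\hat\Gamma_h)-\Gamma_h\|_2\lesssim\sqrt{(k+L)/n}+k^{-s},\qquad1\le k\le n.\tag{6.4}$$
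This holds over $\mathcal V$ and over the members of $\mathcal M$ with Gaussian innovations. Taking $k=\lceil n^{1/(2s+1)}\rceil$ proves the claims about $\Gamma_h$.

For $\mathbf A$, let $G=\operatorname{Var}\big((X_{t-1}',\dots,X_{t-d}')'\big)$ and $Y=(\Gamma_1,\dots,\Gamma_d)$. Then $\mathbf AG=Y$. By (3.1), $\sum_i\|A_i\|_2\le1$. Hence $\|\mathbf A\|_2\le1$, and $\Phi(z)=I-\sum_iA_iz^i$ has norm at most $2$ on $|z|=1$. So $\Phi(z)^{-1}\Sigma(\Phi(z)^{-1})^*\succeq(\epsilon/4)I$ there. This matrix is $2\pi$ times the spectral density, and therefore $G\succeq(\epsilon/4)I$.

Form $\hat G,\hat Y$ from the banded estimators at lags $0,\dots,d$. Let $\hat{\mathbf A}$ minimize $\|M\hat G-\hat Y\|_2$ over $\|M\|_2\le1$. Comparing with $M=\mathbf A$ gives
$$\frac\epsilon4\|\hat{\mathbf A}-\mathbf A\|_2\le\|\hat{\mathbf A}G-Y\|_2\le2\|\hat G-G\|_2+2\|\hat Y-Y\|_2.$$
Now apply (6.4) at these lags. □

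### 6.3 Proof of Theorem 4.3

We have $\sqrt{(k_n+L)/n}\lesssim k_n\sqrt{L/n}=k_n^{-\alpha}\le k_n^{-s}$. So (6.4) gives the upper bound.

For the example, place cells with $k=1,2,4,\dots$ consecutively. In each cell put the matrix (5.1) with $\sigma=1_J$. Let $R$ be their infinite direct sum, and let $A=aI+R$. Every leading corner of $R$ is admissible, with $S$ and $J$ the unions of the corresponding sets of the cells. Thus Example 5.1 applies for every $p$.

Choose the cell with $k_n\le k<2k_n$. It lies within the first $12k_n\le p$ coordinates. Its sets $S$ and $J$ are more than $k$ apart, so $B_{k_n}(\hat\Gamma_h)$ vanishes on $S\times J$. By (5.2),
$$\|B_{k_n}(\hat\Gamma_h)-\Gamma_h\|_2\ge a_h\|R_\sigma\|_2\gtrsim k_n^{-s}$$
for every sample. □
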